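\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[On Livshyts's bound for the Gaussian concavity power]{On Livshyts's bound for the Gaussian concavity power and its equality cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52A40}

\begin{abstract}
We give a short proof of Livshyts's theorem: for a symmetric convex set $K\subset\R^n$ with Gaussian measure $0<\gamma(K)<1$, the infinitesimal concavity power satisfies
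$$p_s(K,\gamma)\geq \sup_{F\ \mathrm{even},\ \E F=1}\left(2T^F_\gamma(K)-\Var F\right)+\frac1{n-\E|X|^2},$$
with equality exactly for round cylinders. Here $T^F_\gamma$ is the Gaussian torsional rigidity, and averages refer to $\gamma$ conditioned on $K$. An inclusion of convex bodies replaces the Reilly formula. The equality cases follow from an explicit remainder term for bounded $K$, with no trace or stability estimates. We also show that the evenness of $F$, which the original statement does not mention, is needed: without it the supremum is either unchanged or infinite, and it is infinite for large $K$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality \cite{Ehr}, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. On origin-symmetric convex sets $\gamma^{1/n}$ is concave as well, as Eskenazis and Moschidis proved \cite{EM}. Livshyts \cite{Liv} conjectured an optimal inequality for symmetric sets, whose extremals are the \emph{round cylinders}, that is, the rotations of $rB_2^k\times\R^{n-k}$ with $r>0$ and $1\le k\le n$. Her main theorem supports the conjecture by an estimate which is sharp on precisely these sets. This paper gives a simpler proof of that theorem.

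Throughout, $K$ is a closed symmetric convex set with $0<\gamma(K)<1$. Its \emph{concavity power} $p_s(K,\gamma)$ is the supremum of all $p>0$ such that
\begin{equation}\label{def-p}
\frac{d^2}{dt^2}\Big|_{t=0^+}\gamma\big((1-t)K+tL\big)^p\le0
\end{equation}
for every symmetric convex $L$ for which this derivative exists. The proofs in \cite{Liv} use this infinitesimal notion; see \cite[Sections 3.1--3.2]{Liv} and \cite[(3.1)]{EGT}. Remark \ref{rem-def} discusses other formulations.

Let $X$ have the law $\gamma$ conditioned on the set under consideration, and let $\E$ and $\Var$ refer to this law. Write $W_0^{1,2}(K,\gamma)$ for the Sobolev functions vanishing on $\partial K$. The \emph{torsional rigidity} with source $F$ is
$$T_\gamma^F(K)=\sup_{0\ne v\in W^{1,2}_0(K,\gamma)}\frac{(\E [Fv])^2}{\E|\nabla v|^2}.$$
Put
$$d=d(K)=n-\E|X|^2,\qquad S(K)=\sup_F\left(2T^F_\gamma(K)-\Var F\right),$$
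where $F$ runs over the even locally Lipschitz functions in $L^2(K,\gamma)$ with $\E F=1$.

\begin{thmx}[Livshyts]\label{main}
For every closed symmetric convex $K\subset\R^n$ with $0<\gamma(K)<1$,
$$p_s(K,\gamma)\ge S(K)+\frac1{d(K)}.$$
The two sides are equal if and only if $K$ is a round cylinder.
\end{thmx}

Evenness of $F$ is not written in \cite[Theorem A]{Liv}, but the proof there needs it, since it applies an estimate for even functions to a solution with source $F$. Nothing is lost by requiring it. By Remark \ref{rem-even}, the unrestricted supremum either equals $S(K)$, or is infinite and makes the inequality false.

We deduce Theorem \ref{main} from a stronger inequality for bounded sets. Let
$$\rho(K)=\inf_{\psi\in C_c^\infty(\inte K)}\E|X-\nabla\psi|^2.$$

\begin{theorem}\label{deficit}
For every symmetric convex body $K\subset RB_2^n$,
$$p_s(K,\gamma)\ge S(K)+\frac1{d}+\frac{e^{-R^2}}{2n\,d^2}\,\rho(K).$$
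Moreover, $\rho(K)>0$ unless $K$ is a Euclidean ball.
\end{theorem}

The only earlier proof of Theorem \ref{main} that we know is the one in \cite{Liv}. It obtains the inequality by the $L^2$ method of Kolesnikov and Milman \cite{KM} and Kolesnikov and Livshyts \cite{KL}. This method combines a second variation formula, going back to Colesanti \cite{Col}, with the weighted Reilly formula; see \cite{EGT,Yang} for recent accounts. Most of the work in \cite{Liv} concerns the equality cases. They require trace inequalities, stability in the Brascamp--Lieb inequality, stability and continuity of the torsional rigidity, and a limit of solutions on approximating domains \cite[Sections 2.4, 4, 5.1, 6.3, 6.4]{Liv}.

We need none of these tools. The two formulas are replaced by the observation that a Minkowski perturbation of a body lies inside its image under $x\mapsto x+t\nabla u(x)$. For the equality cases, we write the loss in the inequality as a sum of two terms, which control the $L^2$ norms of two vector fields $U$ and $V$. Both fields involve the solution $u$ of a Neumann problem, but $u$ cancels in $V-U$. What remains is the integral of a fixed smooth function, so it passes to non-smooth bodies at once. No extremizer has to be found or analyzed.

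Several ideas are borrowed. The use of a Neumann problem comes from \cite{KM,KL}, and the pairing of its source with the torsional rigidity from \cite{Liv}. Subtracting a multiple of $|x|^2$ from $u$ before applying the Poincar\'e inequality is the device of \cite{EM}, as refined in \cite{Liv}. The expansion \eqref{jac} is the usual computation behind displacement convexity \cite{McC}; see \cite{AR,AL} for transport proofs of Gaussian Brunn--Minkowski inequalities. Lemma \ref{poincare} is known, and we include its short proof.

Section 2 lists the textbook facts we use. Section 3 treats the second variation, Section 4 the Poincar\'e inequality, and Section 5 the quantities $S$ and $\rho$. Both theorems are proved in Section 6.

\section{Preliminaries}

A \emph{body} is a compact symmetric convex set with non-empty interior. We call a body $A$ \emph{smooth} if $\partial A$ is $C^\infty$ and has positive principal curvatures; for $n=1$ every body is smooth. We write $h_A$ for the support function, $n_x$ for the outer unit normal, and $\gamma_{\partial A}$ for the surface measure weighted by the Gaussian density. Smooth bodies have smooth support functions on the sphere, are closed under Minkowski combinations, and are dense among bodies in the Hausdorff metric \cite[Sections 2.5, 3.4]{Sch}.

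Let $\cL u=\Delta u-\langle x,\nabla u\rangle$. For smooth $u,w$ on a body $A$, the divergence theorem gives
\begin{equation}\label{parts}
\E[w\cL u]+\E\langle\nabla w,\nabla u\rangle=\frac1{\gamma(A)}\int_{\partial A}w\langle\nabla u,n_x\rangle\,d\gamma_{\partial A}.
\end{equation}
The choice $w=1$, $u=|x|^2/2$ shows that $d(A)>0$.

We use elliptic theory only on smooth bodies and with $C^\infty$ data (see, e.g., \cite[Chapter 5]{Tay}). The Neumann problem $\cL u=F$, $\langle\nabla u,n_x\rangle=f$ has a solution, smooth up to the boundary, whenever $\int_AF\,d\gamma=\int_{\partial A}f\,d\gamma_{\partial A}$. The minimum of $\E|\nabla g|^2/\Var g$ over non-constant functions, or over non-constant even functions, is attained at a smooth Neumann eigenfunction of $-\cL$.

Finally, $C_c^\infty(\inte K)$ is dense in $W_0^{1,2}(K,\gamma)$. This is standard for bounded Lipschitz domains, and a cutoff at infinity gives the unbounded case.

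\section{The concavity power and a change of variables}

Let $A$ be a body and $u$ a smooth function on $A$, extended to an element of $C_c^\infty(\R^n)$. With $\|\cdot\|$ the Hilbert--Schmidt norm, set
$$Q(u)=\E\|\nabla^2u\|^2+\E|\nabla u|^2-\Var(\cL u).$$
For small $|t|$, the map $\Psi_t(x)=x+t\nabla u(x)$ is a diffeomorphism, and
\begin{align*}
\frac{\gamma(\Psi_tA)}{\gamma(A)}&=\E\left[\det(I+t\nabla^2u)\,e^{-t\langle X,\nabla u\rangle-t^2|\nabla u|^2/2}\right]\\
&=\E\exp\left(t\cL u-\frac{t^2}2\left(\|\nabla^2u\|^2+|\nabla u|^2\right)+O(|t|^3)\right).
\end{align*}
Therefore
\begin{equation}\label{jac}
\log\frac{\gamma(\Psi_tA)}{\gamma(A)}=t\,\E\cL u-\frac{t^2}2Q(u)+O(|t|^3).
\end{equation}
For $u=|x|^2/(2d)$ we have $\Psi_tA=(1+t/d)A$ and $\E\cL u=1$. Thus \eqref{def-p} with $L=(1+1/d)A$ gives the upper bound
\begin{equation}\label{upper}
p_s(A,\gamma)\le Q\left(\frac{|x|^2}{2d}\right)<\infty.
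\end{equation}
Lower bounds will come from the next lemma.

\begin{lemma}\label{inclusion}
Let $A$ be a smooth body, and let $A_t$, for small $|t|$, be bodies with $h_{A_t}=h_A+t\varphi$. If $u\in C^\infty(A)$ satisfies $\langle\nabla u,n_x\rangle=\varphi(n_x)$ on $\partial A$, then
$$\log\frac{\gamma(A_t)}{\gamma(A)}\le t\,\E\cL u-\frac{t^2}2Q(u)+O(|t|^3).$$
\end{lemma}

\begin{proof}
For small $|t|$ the boundary of $\Psi_tA$ still has positive principal curvatures, so $\Psi_tA$ is convex. Given a unit vector $\theta$, take $x\in\partial A$ with $n_x=\theta$. Then
$$h_{\Psi_tA}(\theta)\ge\langle x+t\nabla u(x),\theta\rangle=h_A(\theta)+t\varphi(\theta)=h_{A_t}(\theta).$$
Hence $A_t\subset\Psi_tA$, and \eqref{jac} applies.
\end{proof}

\section{The Poincar\'e inequality on a bounded convex set}

We need a spectral gap which exceeds $1$ uniformly over bodies in a fixed ball. Sharp bounds of this kind are in \cite{BQ,AN}, but a crude version of Lichnerowicz's argument is enough. Part (b) below is due to Cordero-Erausquelizi's inequality in \cite{CFM} and serves only to handle unbounded sets.

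\begin{lemma}\label{poincare}
Let $A\subset RB_2^n$ be a smooth body, let $g\in C^\infty(A)$, and put $\kappa=e^{-R^2}/n$. Then
\begin{itemize}
\item[(a)] $\E|\nabla g|^2\ge(1+\kappa)\Var g$;
\item[(b)] $\E|\nabla g|^2\ge2\Var g$ if $g$ is even.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be a Neumann eigenfunction, $\cL f=-\lambda f$, with $\lambda>0$ and $\E f^2=1$. By \eqref{parts}, $\E f=0$ and $\E|\nabla f|^2=\lambda$. Lemma \ref{inclusion} with $\varphi=0$ gives $Q(f)\le0$, that is,
\begin{equation}\label{hess}
\E\|\nabla^2f\|^2\le\lambda(\lambda-1).
\end{equation}
The Neumann condition also gives the unweighted identity $\int_A|\nabla f|^2dx=-\int_Af\Delta f\,dx$. Since $e^{-R^2/2}\le e^{-|x|^2/2}\le1$ on $A$ and $(\Delta f)^2\le n\|\nabla^2f\|^2$, we get
$$\lambda=\E|\nabla f|^2\le e^{R^2/2}\,\E|f\Delta f|\le e^{R^2/2}\sqrt{n\lambda(\lambda-1)}.$$
So $\lambda\ge1+\kappa\lambda\geq 1+\kappa$, which proves (a). If $f$ is even, its partial derivatives have mean zero, and (a) yields $\E\|\nabla^2f\|^2\ge\lambda$. Then \eqref{hess} gives $\lambda\ge2$, which proves (b).
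\end{proof}

Part (b) extends to every $K$, for even $g\in C^\infty(\R^n)$ with $g$ and $\nabla g$ bounded: apply it to smooth bodies $A_j$ with $\gamma(A_j\triangle K)\to0$.

\section{On the torsional term and the remainder}

\subsection{A dual formula}
Define
$$J_K(w)=2\E w+\Var w-\tfrac12\E|\nabla w|^2.$$

\begin{lemma}\label{dual}
$S(K)$ is the supremum of $J_K(w)$ over even $w\in C_c^\infty(\inte K)$, or equivalently over even $w\in W_0^{1,2}(K,\gamma)$.
\end{lemma}

\begin{proof}
The two suprema agree by density. Optimizing over scalar multiples of $w$ shows that
$$2T^F_\gamma(K)=\sup_{w\in C_c^\infty(\inte K)}\left(2\E[Fw]-\tfrac12\E|\nabla w|^2\right).$$
For even $F$, replacing $w$ by its even part does not decrease the bracket. If $\E F=1$, then
$$2\E[Fw]-\tfrac12\E|\nabla w|^2-\Var F=J_K(w)-\Var(F-w).$$
For fixed even $w$, the last term vanishes at the admissible source $F=1+w-\E w$.
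\end{proof}

\subsection{Reduction to bounded sets}
The recession cone of $K$ is symmetric, so it is a subspace. After a rotation, therefore, $K=K_0\times\R^{n-k}$ with $K_0$ a body in $\R^k$ and $1\le k\le n$.

\begin{lemma}\label{product}
Each of $p_s$, $d$ and $S$ takes the same value on $K\subset\R^n$ and on $K_0\subset\R^k$.
\end{lemma}

\begin{proof}
For $d$ this is immediate. If $\pi$ is the projection onto $\R^k$ and $0\le t<1$, then
$$(1-t)K+tL=\big((1-t)K_0+t\pi L\big)\times\R^{n-k},$$
which settles $p_s$. Write $x=(y,z)\in\R^k\times\R^{n-k}$. Functions of $y$ alone in Lemma \ref{dual} give $S(K)\ge S(K_0)$.

Conversely, let $w\in C_c^\infty(\inte K)$ be even. Its Gaussian average in $z$ is an even function $w_0\in C_c^\infty(\inte K_0)$. For $g=w-w_0$, both $g$ and $\nabla_yg$ have zero average in $z$. Hence
$$J_K(w)=J_{K_0}(w_0)+\Var g-\tfrac12\E|\nabla g|^2\le J_{K_0}(w_0)\le S(K_0),$$
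by the extension of Lemma \ref{poincare}(b).
\end{proof}

\subsection{The remainder vanishes only for balls}

\begin{lemma}\label{ball}
If $K$ is a body with $\rho(K)=0$, then $K$ is a Euclidean ball.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Choose $\psi_j\in C_c^\infty(\inte K)$ with $\nabla\psi_j\to x$ in $L^2(K,\gamma)$, and hence in $L^2(K,dx)$. Let $\Omega$ be a skew-symmetric matrix and $f\in C^\infty(\R^n)$. The field $\Omega\nabla f$ is divergence-free, so $\int_K\langle\nabla\psi_j,\Omega\nabla f\rangle\,dx=0$. In the limit,
$$\int_K\langle\Omega x,\nabla f\rangle\,dx=0.$$
Apply this to $f_t(x)=f(e^{t\Omega}x)$, for which $\partial_tf_t=\langle\Omega x,\nabla f_t\rangle$. It follows that $\int_{e^{t\Omega}K}f\,dx=\int_Kf_t\,dx$ does not depend on $t$. Since $f$ and $\Omega$ are arbitrary, $K$ is invariant under all rotations.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{deficit}}

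\subsection{The key identity}

\begin{proposition}\label{key}
Let $A\subset RB_2^n$ be a smooth body, $\kappa=e^{-R^2}/n$ and $m\in\R$. Let $u,w\in C^\infty(A)$ be even, with $w|_{\partial A}=0$ and $\cL u=m(1+w-\E w)$. Put
$$U=\nabla u-\frac md\,x,\qquad V=\nabla u+\frac m2\nabla w.$$
Then
\begin{equation}\label{identity}
Q(u)-m^2\left(J_A(w)+\frac1d\right)=\E\left(\|\nabla U\|^2-|U|^2\right)+2\E|V|^2.
\end{equation}
Consequently $Q(u)\ge m^2q_A(w)$, where
$$q_A(w)=J_A(w)+\frac1d+\frac\kappa2\,\E\left|\frac Xd+\frac{\nabla w}2\right|^2.$$
\end{proposition}

\begin{proof}
We have $\E\cL u=m$, and \eqref{parts} gives $\E\langle\nabla u,\nabla w\rangle=-m(\E w+\Var w)$. Expanding the squares,
\begin{align*}
\E\left(\|\nabla U\|^2-|U|^2\right)&=\E\|\nabla^2u\|^2-\E|\nabla u|^2-\frac{2m}d\,\E\cL u+\frac{m^2}{d},\\
2\E|V|^2&=2\E|\nabla u|^2-2m^2(\E w+\Var w)+\frac{m^2}2\E|\nabla w|^2.
\end{align*}
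Adding these and using $\Var(\cL u)=m^2\Var w$ gives \eqref{identity}.

The field $U$ is odd, so its components have mean zero. By Lemma \ref{poincare}(a), and since $\kappa\le1$, the right side of \eqref{identity} is at least
\[
\kappa\,\E\left(|U|^2+|V|^2\right)\ge\frac\kappa2\,\E|V-U|^2=\frac{\kappa m^2}2\,\E\left|\frac Xd+\frac{\nabla w}2\right|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{deficit}}\label{sec-deficit}

The claimed bound is continuous in $R$, so we may assume $K\subset\inte(RB_2^n)$. Fix an even $w\in C_c^\infty(\inte K)$ and suppose $0<p<q_K(w)$. Let $\cN_\epsilon$ be the class of bodies $A$ with
$$(1-\epsilon)K\subset A\subset(1+\epsilon)K.$$
It is closed under Minkowski convex combinations. The quantity $q_A(w)$ is built from integrals over $A$ of fixed smooth functions, so it is continuous in $A$. Thus, for small $\epsilon$, every $A\in\cN_\epsilon$ lies in $RB_2^n$, contains the support of $w$ in its interior, and satisfies $q_A(w)>p$. We claim that $\gamma^p$ is concave on $\cN_{\epsilon/2}$.

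By approximation, it suffices to show that $f(s)=\gamma(A_s)^p$ is concave on $[0,1]$ when $A_s=(1-s)A_0+sA_1$ and $A_0,A_1\in\cN_\epsilon$ are smooth. Fix $s\in(0,1)$, and put
$$A=A_s,\qquad\varphi=h_{A_1}-h_{A_0},\qquad m=\frac1{\gamma(A)}\int_{\partial A}\varphi(n_x)\,d\gamma_{\partial A}.$$
With averages taken over $A$, solve the compatible Neumann problem
$$\cL u=m(1+w-\E w)\ \text{ in }A,\qquad\langle\nabla u,n_x\rangle=\varphi(n_x)\ \text{ on }\partial A.$$
The data are even, so we may replace $u$ by its even part. Proposition \ref{key} gives $Q(u)\ge pm^2$, and then Lemma \ref{inclusion} gives
$$\frac{f(s+t)}{f(s)}\le\exp\left(pmt-\tfrac12(pmt)^2+O(|t|^3)\right)=1+pmt+O(|t|^3).$$
Hence, at every $s\in(0,1)$,
$$\limsup_{t\to0}\frac{f(s+t)+f(s-t)-2f(s)}{t^2}\le0.$$
A continuous function with this property is concave. Indeed, for $\delta>0$ and affine $\ell$, the function $f(s)-\delta s^2-\ell(s)$ has no interior local minimum. So $f(s)-\delta s^2$ lies above its chords, and we let $\delta\to0$. This proves the claim.

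Now let $L$ be symmetric and convex, and without loss of generality closed. If $L$ is bounded, then $(1-t)K+tL\in\cN_{\epsilon/2}$ for small $t\ge0$, so \eqref{def-p} holds whenever the derivative exists. If $L$ is unbounded, it contains a line through the origin. Then $\gamma((1-t)K+tL)$ jumps up at $t=0$, and $L$ imposes no condition. Therefore $p_s(K,\gamma)\ge p$.

In particular $p_s(K,\gamma)\ge q_K(0)>0$, and for every even $w\in C_c^\infty(\inte K)$,
$$p_s(K,\gamma)\ge q_K(w)\ge J_K(w)+\frac1d+\frac{\kappa}{2d^2}\,\rho(K).$$
The last step takes $\psi=-d\,w/2$ in the definition of $\rho$. Taking the supremum over $w$ and using Lemmas \ref{dual} and \ref{ball} completes the proof. \qed

\subsection{Proof of Theorem \ref{main}, with the equality cases}

By Lemma \ref{product}, we may assume that $K$ is a body, and we must show that equality holds exactly for balls. Theorem \ref{deficit} gives the inequality. All its terms are finite by \eqref{upper}, so the inequality is strict unless $K$ is a ball.

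For $K=rB_2^n$, apply \eqref{identity} with
$$m=1,\qquad u=\frac{|x|^2}{2d},\qquad w=\frac{r^2-|x|^2}d.$$
Here $\cL u=(n-|x|^2)/d=1+w-\E w$ and $U=V=0$. By \eqref{upper} and Lemma \ref{dual},
$$p_s(K,\gamma)\le Q(u)=J_K(w)+\frac1d\le S(K)+\frac1d,$$
so equality holds. \qed

\subsection{Two remarks about the statement}

\begin{remark}[Sources which are not even]\label{rem-even}
Let $S'(K)$ be defined like $S(K)$, but without evenness. The proof of Lemma \ref{dual} shows that $S'(K)$ is the supremum of $J_K$ over all of $C_c^\infty(\inte K)$. Splitting $w$ into even and odd parts gives
$$J_K(w_e+w_o)=J_K(w_e)+\left(\E w_o^2-\tfrac12\E|\nabla w_o|^2\right).$$
The bracket is homogeneous of degree two in $w_o$, so $S'(K)$ is either $S(K)$ or $+\infty$. In the first case Theorem \ref{main} holds verbatim with $S'$. In the second case the inequality with $S'$ is false, because $p_s(K,\gamma)$ is finite.

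The second case occurs whenever $K$ contains a sufficiently large centered ball. Indeed, $\int_{\R^n}(w_o^2-\frac12|\nabla w_o|^2)\,d\gamma=\frac12$ for $w_o=x_1$, and the integral stays positive when $x_1$ is multiplied by a wide even cutoff.
\end{remark}

\begin{remark}[The definition of $p_s$]\label{rem-def}
For non-smooth sets, \cite[Section 3.1]{Liv} defines the infinitesimal quantity by smooth approximation. Our proof covers this convention too. Section \ref{sec-deficit} establishes concavity on a whole neighborhood of a body $K$, so the bound of Theorem \ref{deficit} also holds for $\liminf_jp_s(K_j,\gamma)$ whenever bodies $K_j$ converge to $K$ in the Hausdorff metric. An unbounded set is approximated through its compact factor, and round cylinders need no approximation.

The introduction of \cite{Liv} gives a third formula, which asks that $\gamma((1-\epsilon)K+\epsilon L)^p\ge(1-\epsilon)\gamma(K)^p+\epsilon\gamma(L)^p$ for all symmetric convex $L$, as $\epsilon\to0$. This has to be read with $L$ close to $K$. Otherwise $L=\{0\}$ would force $p\le1/d$, whereas $S(K)\ge2T_\gamma^1(K)>0$. If $L$ is restricted by $(1-\eta)K\subset L\subset(1+\eta)K$ and then $\eta\to0$, Theorem \ref{main} holds by the same proof: the lower bound is the local concavity above, and the upper bound \eqref{upper} uses only dilates of $K$ close to $K$.
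\end{remark}

\end{document}
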